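\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Complete Schulze Rankings in Subcubic Time\\ Using Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schulze voting method orders the candidates only partially, even when all margins of victory are distinct. Schulze completes this order by a rule that repeatedly forbids an edge on which two candidates are tied. We show that his rule is exactly a comparison of two minimum cuts. Given the $m\times m$ matrix of pairwise outcomes, with any equal entries put in a strict order, we use this fact to compute the complete ranking deterministically in time $O(m^{2.791})$, or in time $O(m^3\log m)$ without fast matrix multiplication. A literal implementation of the rule gives $O(m^7)$. Although the winner is known to be computable in near-quadratic time and in $\mathsf{NL}$, we prove that recognizing the runner-up in this ranking is $\mathsf{P}$-complete, and is at least as hard as detecting a triangle in a graph with $\Omega(m)$ vertices.
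\end{abstract}

\section{Introduction}

Many elections must produce more than a winner: they fill several offices, order a party list, or name an alternate. The Schulze method~\cite{Sch11,Sch18} is a widely used way of aggregating ranked ballots. It forms a complete directed graph on the $m$ candidates, weighted by head-to-head margins of victory, and places $x$ above $y$ when the maxmin-weight path from $x$ to $y$ is stronger than the one from $y$ to $x$. When the margins are distinct, this \emph{Schulze order} has a unique top element. It need not have a unique second element, because the two paths between a pair of candidates can have the same lightest edge. Indeed, Arora, Eppstein and Le Huynh~\cite{AEH} showed that distinct margins can produce every partial order that has a top and a bottom.

Schulze gives a rule for these ties~\cite[Section 5]{Sch18}. When the two paths have the same lightest edge, that edge is forbidden and both paths are recomputed, and this is repeated until the tie disappears. Each pair of candidates gets its own set of forbidden edges. Nevertheless, as Schulze proves, the outcome is a linear order. We call it the \emph{Schulze ranking}.

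Algorithmic work on the method has concentrated on the partial order and on its top element. The partial order can be read off from all-pairs maxmin-weight paths, which take time $O(m^3)$ by the Floyd--Warshall algorithm, or $O(m^{2.69})$ by fast matrix multiplication~\cite{DP}. Sornat, Vassilevska Williams and Xu~\cite{SVX} found the winners in expected time $O(m^2\log^4 m)$, and Arora et al.~\cite{AEH} found a winner in expected time $O(m^2\log m)$ by quickselect. Fujishige, Goto and Nakada~\cite{FGN} recently gave another procedure for the set of winners. Csar, Lackner and Pichler~\cite{CLP} showed that recognizing a winner is $\mathsf{NL}$-complete, so that it parallelizes well, whereas the same problem for the ranked pairs method is $\mathsf{P}$-complete. Arora et al.\ raised the question of selecting candidates in other positions, or sorting all of them, and pointed to the lack of structure in the partial order as an obstacle. For the Schulze ranking, following the definition means running Floyd--Warshall $O(m^2)$ times for each of $O(m^2)$ pairs, which gives a bound of $O(m^7)$. We know of no earlier cubic or near-cubic bound.

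Our main result is a deterministic algorithm that computes the entire Schulze ranking from the weighted graph in time $O(m^{2+\omega/3}\log^4 m)$, where $O(m^\omega)$ is the time to multiply two $m\times m$ matrices. With $\omega=2.3716$~\cite{WXXZ} this is $O(m^{2.791})$.\footnote{A recently announced bound of $9/4$ on the matrix multiplication exponent~\cite{OAI} would bring our exponent arbitrarily close to $2.75$. We do not rely on it.} It rests on a description of the ranking that does not mention forbidden edges. Give the $i$th lightest edge the capacity $2^i$. Then $x$ is ranked above $y$ exactly when the minimum cut from $x$ to $y$ is larger than the minimum cut from $y$ to $x$. Thus the Schulze ranking is an instance of the \emph{flow network method}, proposed by Gvozdik and studied by Bubboloni and Gori~\cite{BG}. We have not found this identification in the literature. Each of these cuts can be found greedily in quadratic time, which already gives a simple $O(m^3\log m)$ sorting algorithm. The greedy computation is sequential, but we show how to run $m$ copies of it side by side, sharing their work through matrix multiplication.

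We also show that the ranking lacks the algorithmic advantages of the winner, starting with second place. Recognizing the runner-up is at least as hard as triangle detection. Any algorithm for it with exponent below three therefore yields such an algorithm for Boolean matrix multiplication, and a near-quadratic algorithm would detect triangles in near-quadratic time. Recognizing the runner-up is moreover $\mathsf{P}$-complete, so the advantage over ranked pairs in parallel computation does not extend past first place.

These lower bounds concern Schulze's own rule. They do not apply to other conventions, such as taking an arbitrary linear extension of the partial order, or deleting the winner and running the election again. As in~\cite{AEH}, our time bounds start from the matrix of pairwise outcomes and do not include tallying the ballots.

\section{Preliminaries}

\subsection{The Schulze ranking}

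The definitions in this subsection are Schulze's. Let $V$ be a set of $m\ge2$ candidates. The \emph{weighted majority graph} $G$ has an edge $xy$ for every ordered pair of distinct candidates. Its weight is the number of voters who prefer $x$ to $y$, minus the number who prefer $y$ to $x$. Every antisymmetric choice of even integer weights arises from some election~\cite{McG}.

To obtain a ranking, Schulze first puts edges of equal weight into a strict order, which he calls a tie-breaking ranking of the links~\cite[Section 5.1]{Sch18}. The random perturbation suggested in~\cite{AEH} is another way of doing so. We take this step as done, and \emph{assume throughout that all edge weights are distinct}. Our algorithms only compare weights and do not use antisymmetry, so they also apply when defeats are measured by something other than margins.

\begin{definition}
The \emph{strength} of a path is the weight of its lightest edge, and $B(x,y)$ is the greatest strength of a simple path from $x$ to $y$. In the \emph{Schulze order}, $x$ \emph{beats} $y$ if $B(x,y)>B(y,x)$. For a set $D$ of edges, $\beta_D(x,y)$ denotes the lightest edge of a strongest simple path from $x$ to $y$ in $G-D$, if there is such a path. Because the weights are distinct, this edge does not depend on the choice of strongest path.
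\end{definition}

\begin{definition}
\label{def:ranking}
To compare distinct candidates $x$ and $y$, start with $D=\emptyset$. As long as $\beta_D(x,y)$ and $\beta_D(y,x)$ are the same edge, \emph{forbid} that edge by adding it to $D$. Once they differ, write $x\succ y$ if $\beta_D(x,y)$ is the heavier one, and $y\succ x$ otherwise. The relation $\succ$ is the \emph{Schulze ranking}.
\end{definition}

A simple path from $y$ to $x$ cannot use the edge $xy$, so this edge is never forbidden, and neither is $yx$. Hence the required paths always exist and the comparison terminates. If $x$ beats $y$, then nothing is forbidden and $x\succ y$.

\begin{example}
\label{ex:four}
Take four candidates, and give the edges $va$, $vb$, $au$, $bu$, $uv$, $ab$ the weights $12$, $10$, $8$, $6$, $4$, $2$, with the negated weights on their reversals. Then $v$ beats everyone and everyone beats $u$. The strongest paths between $a$ and $b$ are $a,u,v,b$ and $b,u,v,a$, both with lightest edge $uv$. After $uv$ is forbidden, the strongest paths are the edges $ab$ and $ba$. The ranking is $v\succ a\succ b\succ u$.
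\end{example}

\subsection{Cuts and matrix multiplication}

In any directed graph whose edges are linearly ordered by weight, give the $i$th lightest edge the \emph{capacity} $2^i$, and let $c(F)$ be the total capacity of an edge set $F$. We never compute these large numbers. They are a notation for the following lexicographic rule: for $F\ne F'$,
\begin{equation}
\label{eq:lex}
c(F)>c(F')\quad\Longleftrightarrow\quad\text{the heaviest edge in exactly one of $F$ and $F'$ is in $F$.}
\end{equation}

\begin{definition}
An \emph{$x$--$y$ cut} is a vertex set $S$ containing $x$ but not $y$. Its \emph{edges} are the set $\delta(S)$ of edges directed from $S$ to its complement. The minimum of $c(\delta(S))$ over all $x$--$y$ cuts is denoted $\lambda(x,y)$.
\end{definition}

In the complete graph $G$, different $x$--$y$ cuts have different sets of edges, so the minimum $x$--$y$ cut is unique.

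We work on a random-access machine with $O(\log m)$-bit words, on which two weights can be compared in constant time. We let $\omega\in[2,3]$ be any constant such that two $m\times m$ zero-one matrices can be multiplied over the integers in time $O(m^\omega)$.

\section{Ranking by minimum cuts}

Our first theorem identifies the edges that Schulze's rule forbids: they are the common beginning of the sorted edge lists of two minimum cuts.

\begin{lemma}
\label{lem:peel}
Let $f_1,\dots,f_k$ be the edges of the minimum $x$--$y$ cut of $G$, from heaviest to lightest. If $D=\{f_1,\dots,f_i\}$ with $0\le i<k$, then $\beta_D(x,y)=f_{i+1}$.
\end{lemma}

\begin{proof}
Every path from $x$ to $y$ in $G-D$ uses one of $f_{i+1},\dots,f_k$, so its strength is at most the weight of $f_{i+1}$. For the converse, let $R$ be the set of vertices reachable from $x$ in $G-D$ by edges at least as heavy as $f_{i+1}$. Each edge of $\delta(R)$ belongs to $D$ or is lighter than $f_{i+1}$, so
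\[
c(\delta(R))<c(D\cup\{f_{i+1}\})\le\lambda(x,y).
\]
Therefore $R$ is not an $x$--$y$ cut, which means that $y\in R$.
\end{proof}

\begin{theorem}
\label{thm:cuts}
In a complete directed graph with distinct edge weights, distinct candidates $x$ and $y$ satisfy $x\succ y$ if and only if $\lambda(x,y)>\lambda(y,x)$.
\end{theorem}

\begin{proof}
List the edges of the minimum $x$--$y$ cut as $f_1,f_2,\dots$ and those of the minimum $y$--$x$ cut as $f'_1,f'_2,\dots$, each from heaviest to lightest. The edge $xy$ occurs only in the first list and $yx$ only in the second, so neither list is a prefix of the other. Let $j$ be the first index with $f_j\ne f'_j$. By \cref{lem:peel}, applied in both directions, the comparison of \cref{def:ranking} forbids $f_1,\dots,f_{j-1}$ in turn, and then declares $x\succ y$ exactly when $f_j$ is heavier than $f'_j$. By~\eqref{eq:lex}, this is also the condition for $\lambda(x,y)>\lambda(y,x)$.
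\end{proof}

The transitivity argument for the flow network method~\cite{BG} now gives a short proof of Schulze's theorem that his rule is consistent. We include it because our algorithm depends on it.

\begin{corollary}[Schulze~\cite{Sch18}, Section 5.2]
\label{cor:linear}
The Schulze ranking is a linear order.
\end{corollary}

\begin{proof}
Each pair is ordered in exactly one way, so it suffices to rule out $x\succ y\succ z\succ x$. Rotate the names so that $\lambda(y,x)$ is smallest among $\lambda(y,x)$, $\lambda(z,y)$ and $\lambda(x,z)$. Every $y$--$x$ cut is a $y$--$z$ cut or a $z$--$x$ cut. Together with \cref{thm:cuts}, this gives the contradiction
\[
\lambda(y,x)\ge\min\{\lambda(y,z),\lambda(z,x)\}>\min\{\lambda(z,y),\lambda(x,z)\}\ge\lambda(y,x).\qedhere
\]
\end{proof}

\section{The algorithm and its analysis}

We sort the candidates using \cref{thm:cuts} for each comparison. We first perform one comparison in quadratic time. We then express it as a near-linear number of simple queries, and show how to answer the queries of many comparisons together.

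\subsection{Comparing two candidates}

The minimum cut can be grown from both ends, in the manner of Prim's algorithm. Procedures of this kind, and their connection to cuts with rapidly growing capacities, are familiar from image segmentation~\cite{AACK,MM}.

\begin{algorithm}[H]
\caption{Growing the minimum $x$--$y$ cut}
\label{alg:grow}
\begin{enumerate}
\item Set $S=\{x\}$, $T=\{y\}$, and $U=V\setminus\{x,y\}$.
\item While $U$ is non-empty:
\begin{enumerate}
\item Find the heaviest edge $e$ in $(S\times U)\cup(U\times T)$, and let $u$ be its endpoint in $U$.
\item Remove $u$ from $U$. Add it to $S$ if $e$ leaves $S$, and to $T$ otherwise.
\end{enumerate}
\item Return $S$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:grow}
\cref{alg:grow} returns the minimum $x$--$y$ cut.
\end{lemma}

\begin{proof}
Let $S^*$ be the minimum cut. We show by induction that $S\subseteq S^*\subseteq V\setminus T$ throughout, so that $S=S^*$ at the end. If a step violated this invariant, its edge $e$ would belong to $\delta(S^*)$. With $S$, $T$ and $U$ as they were before that step, we would have
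\[
\delta(S^*)\supseteq(S\times T)\cup\{e\}.
\]
If $e\in S\times U$, consider the cut $V\setminus T$, whose edges are $(S\times T)\cup(U\times T)$. If $e\in U\times T$, consider the cut $S$, whose edges are $(S\times T)\cup(S\times U)$. In either case we have an $x$--$y$ cut in which every edge outside $S\times T$ is lighter than $e$. Its capacity is less than that of $S^*$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:cubic}
Two candidates can be compared in time $O(m^2)$, and the Schulze ranking can be computed in time $O(m^3\log m)$, deterministically and without matrix multiplication.
\end{corollary}

\begin{proof}
For each $u\in U$, store its heaviest edge from $S$ and its heaviest edge to $T$. Each step of \cref{alg:grow} then takes time $O(m)$. Run it in both directions, and compare the two cuts by~\eqref{eq:lex}, scanning all edges. To obtain the ranking, use mergesort.
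\end{proof}

\subsection{Reducing a comparison to queries}

\begin{definition}
A \emph{query program} is a sequential algorithm with read access to $G$ that keeps $O(\log m)$ subsets of $V$, initially empty. It may perform the following \emph{operations} on any one of its sets $X$ and any vertex $v$:
\begin{itemize}
\item Insert $v$ into $X$, or delete $v$ from $X$.
\item Query for the heaviest edge from $v$ to $X$, or for the heaviest edge from $X$ to $v$. The answer may be that there is no such edge.
\end{itemize}
The program has \emph{length} $q$ if it performs at most $q$ operations and spends time $O(q\log m)$ on all its other work. Each operation may depend on the answers to earlier ones.
\end{definition}

It is not enough for each vertex of $S$ to remember its heaviest edge into $U$, because a single deletion from $U$ could invalidate all of these edges. We avoid this by giving the vertices distinct partners. The next lemma is a simple special case of Eppstein's reduction from dynamic closest pairs to nearest neighbors~\cite{Epp}, and uses the logarithmic method of Bentley and Saxe~\cite{BS}.

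\begin{lemma}
\label{lem:crossing}
Let $A$ and $U$ be vertex sets that remain disjoint, where $A$ starts empty and undergoes only insertions, and $U$ undergoes only deletions. A query program of total length $O(m\log m)$ can report the heaviest edge from $A$ to $U$ after every update. The same holds for the heaviest edge from $U$ to $A$.
\end{lemma}

\begin{proof}
By symmetry we consider only edges from $A$ to $U$. Partition $A$ into \emph{blocks} whose sizes are distinct powers of two. To insert a vertex, find the least $i$ for which there is no block of size $2^i$. Dissolve all smaller blocks, and create a block of size $2^i$ from their vertices and the new one. Each vertex belongs to $O(\log m)$ blocks over time, so the sizes of all blocks ever created sum to $O(m\log m)$.

For each block $X$ separately, partition $U$ into a set $P$ of \emph{partners} and a set $F$ of \emph{free} vertices. Each partner belongs to a different vertex of $X$. We maintain the following invariant:
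\begin{quote}
If $F$ is non-empty, then every $v\in X$ has a partner, and the edge from $v$ to its partner is heavier than every edge from $v$ to $F$.
\end{quote}
It follows that the heaviest edge from $X$ to $U$ ends in $P$. We keep $P$ in a binary heap, where the key of a partner is its heaviest edge from $X$. This key is fixed, since $X$ does not change during the life of the block. The edge to be reported is then the heaviest of the $O(\log m)$ heap maxima.

To \emph{assign} a vertex $v\in X$, query for the heaviest edge from $v$ to $F$. If there is one, move its head from $F$ to $P$ as the partner of $v$, and find its key with a second query. A new block starts with $F=U$ and assigns each of its vertices. When a vertex is deleted from $U$, each block removes it from $F$ or from $P$, and in the second case assigns again the vertex that lost its partner. Because $F$ only shrinks during the life of a block, these steps preserve the invariant.

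To avoid copying $U$ for each new block, we keep permanent sets $X_i$ and $F_i$ for each possible block size $2^i$. When there is no block of this size, we maintain $X_i=\emptyset$ and $F_i=U$. Dissolving a block restores this state by emptying $X_i$ and returning at most $2^i$ partners to $F_i$. Initializing all the sets $F_i$ takes $O(m\log m)$ operations, a deletion from $U$ takes $O(\log m)$ operations, and creating or dissolving a block takes a number of operations proportional to its size. The total is $O(m\log m)$, and the heaps add time $O(\log m)$ per operation.
\end{proof}

\begin{lemma}
\label{lem:program}
A query program of length $O(m\log m)$ can decide whether $x\succ y$.
\end{lemma}

\begin{proof}
Implement step 2(a) of \cref{alg:grow} by two instances of \cref{lem:crossing}, one for edges from $S$ to $U$ and one for edges from $U$ to $T$. In this way find the minimum $x$--$y$ cut $S$ and the minimum $y$--$x$ cut $S'$. We have
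\[
\delta(S)\setminus\delta(S')=\bigl((S\setminus S')\times(V\setminus S)\bigr)\cup\bigl((S\cap S')\times(S'\setminus S)\bigr).
\]
After building the sets $V\setminus S$ and $S'\setminus S$, we can therefore find the heaviest edge of $\delta(S)\setminus\delta(S')$ with one query for each vertex of $S$. Find the heaviest edge of $\delta(S')\setminus\delta(S)$ in the same way. By~\eqref{eq:lex} and \cref{thm:cuts}, $x\succ y$ exactly when the first of these two edges is the heavier.
\end{proof}

\subsection{Running many programs together}

The next lemma combines two known ideas. One is to divide sorted lists into buckets and count by matrix multiplication, as in algorithms for dominance products and maxmin-weight paths~\cite{Mat,DP}. The other is to postpone updates and apply them in batches, as in dynamic transitive closure~\cite{DI}. A single program could not afford the recomputations, but $m$ programs can share them.

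\begin{lemma}
\label{lem:batch}
Any $m$ query programs of length $q\ge m$ on the same graph can be run to completion in total time $O(q\,m^{1+\omega/3}\log m)$.
\end{lemma}

\begin{proof}
Let $b=\lceil m^{\omega/3}\rceil$ and $k=\lceil m/b\rceil$. Since $2\le\omega\le3$, we have $b\le m$ and $k=O(b)$. For each vertex $v$, make two lists of the other vertices, one in decreasing order of the weight of the edge from $v$ and one in decreasing order of the weight of the edge to $v$. Divide each list into at most $k$ consecutive \emph{buckets} of at most $b$ vertices, and record which bucket of each list contains each vertex. Let $Z$ be the zero-one matrix whose rows are the indicator vectors of all the buckets. It has at most $2mk$ rows and $m$ columns. Store each set of each program as a bit vector, and repeat the following phase until every program has halted.

\begin{algorithm}[H]
\caption{One phase of the joint execution}
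\label{alg:phase}
\begin{enumerate}
\item Let $Y$ be the matrix whose columns are the current bit vectors of all sets of all programs. Compute $ZY$, which gives the size of the intersection of each bucket with each set.
\item Advance each program in turn by $b$ operations, or until it halts. Apply its insertions and deletions to the bit vectors, and keep a log of the changes it makes in this phase. Answer a query about a vertex $v$ and a set $X$ as follows:
\begin{enumerate}
\item Copy from $ZY$ the counts for $X$ and the buckets of the appropriate list of $v$.
\item For each logged change to $X$ involving a vertex other than $v$, add or subtract one from the count of the bucket containing that vertex.
\item If all counts are zero, report that there is no edge. Otherwise scan the first bucket with a positive count, and report the edge corresponding to its first member of $X$.
\end{enumerate}
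\end{enumerate}
\end{algorithm}

After step 2(b) the counts are exact for the current set $X$. Hence step 2(c) finds the first member of $X$ in the whole sorted list, which gives the correct answer. The log and the bucket each have size at most $b$, so a query takes time $O(k+b)=O(b)$.

The matrix $Y$ has $O(m\log m)$ columns, so step 1 splits into $O(k\log m)$ products of $m\times m$ matrices. There are $O(q/b)$ phases. The preprocessing takes time $O(m^2\log m+m^2k)$, which is within our bound for a single phase. The total time is therefore
\[
O\!\left(\frac qb\cdot\frac mb\cdot m^\omega\log m+mq\,(b+\log m)\right)=O(q\,m^{1+\omega/3}\log m).\qedhere
\]
\end{proof}

\subsection{The main algorithm}

\begin{theorem}
\label{thm:main}
Given a complete directed graph on $m$ candidates with distinct edge weights, its Schulze ranking can be computed deterministically in time $O(m^{2+\omega/3}\log^4 m)$. In particular, it can be computed in time $O(m^{2.791})$.
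\end{theorem}

\begin{proof}
Batcher's sorting network~\cite{Bat} sorts any linear order on $m$ elements in $O(\log^2 m)$ rounds. Each round makes at most $m/2$ comparisons, all of which are determined when the round begins. By \cref{cor:linear} we may apply it to the Schulze ranking.

\begin{algorithm}[H]
\caption{Computing the Schulze ranking}
\begin{enumerate}
\item Place the candidates in an array in any order.
\item For each round of the sorting network:
\begin{enumerate}
\item Start one query program from \cref{lem:program} for each pair compared in this round.
\item Run these programs together, using \cref{lem:batch}.
\item Exchange the pairs found to be out of order.
\end{enumerate}
\end{enumerate}
\end{algorithm}

With $q=O(m\log m)$, each round takes time $O(m^{2+\omega/3}\log^2 m)$. For the numerical bound, take $\omega=2.3716$~\cite{WXXZ}, so that $2+\omega/3<2.7906$.
\end{proof}

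\subsection{Winners among subsets of the candidates}

Removing a losing candidate can change the Schulze winner~\cite[Section 4.2]{AEH}. One may therefore want the winners of many induced subgraphs, for instance one for each candidate who might withdraw. The same tools apply.

\begin{corollary}
Given a complete directed graph on $m$ candidates with distinct edge weights, and $m$ non-empty subsets of the candidates, the Schulze winners of all $m$ induced subgraphs can be found in total time $O(m^{2+\omega/3}\log^3 m)$ with high probability.
\end{corollary}

\begin{proof}
The quickselect algorithm of~\cite{AEH} repeatedly picks a random pivot $p$ among the remaining contenders, computes $B(p,\cdot)$ and $B(\cdot,p)$, and keeps the contenders that beat $p$, if there are any. Each pivot at least halves their number with probability at least $1/2$. So, with high probability, all $m$ runs use $O(\log m)$ pivots.

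To compute $B(p,\cdot)$ in an induced subgraph, start with $A=\{p\}$ and the other vertices of the subgraph in $U$. Repeatedly choose the heaviest edge from $A$ to $U$ and move its head into $A$. Then $B(p,u)$ is the least weight chosen up to and including the step that moves $u$: the edges chosen so far contain a path from $p$ to $u$, and each was the heaviest edge of a $p$--$u$ cut. The computation of $B(\cdot,p)$ is symmetric. By \cref{lem:crossing}, and reusing the same sets for each pivot, each run is a query program of length $O(m\log^2 m)$. Now apply \cref{lem:batch}.
\end{proof}

\section{Barriers to finding the runner-up}

In this section we show that second place is already hard. All our instances are weighted majority graphs of elections with distinct margins, so the results do not depend on how equal margins are handled.

\subsection{Moving a contest to second place}

A \emph{sketch} is a loopless directed graph $H$, with at most one edge between any two vertices, given as a list of edges from heaviest to lightest. Write $\lambda_H$ for its minimum cut capacities. The following construction adapts the one used by Arora et al.~\cite[Section 4.3]{AEH} to realize partial orders.

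\begin{lemma}
\label{lem:promote}
Let $H$ be a sketch with $h$ vertices, and let $X$ be a non-empty set of its vertices. There is a weighted majority graph with distinct weights, on the vertices of $H$ and two more candidates, such that:
\begin{enumerate}
\item the members of $X$ occupy positions $2,\dots,|X|+1$ of the Schulze ranking, and
\item for distinct $x,y\in X$, if $\lambda_H(x,y)>\lambda_H(y,x)$ then $x\succ y$.
\end{enumerate}
It can be constructed in time $O(h^2)$, and also in logarithmic space.
\end{lemma}

\begin{proof}
Call the new candidates $u$ and $v$. Give distinct positive even weights to the following groups of edges, each group heavier than the next, and give the negated weights to their reversals:
\begin{itemize}
\item the \emph{large} edges, from $v$ to every vertex of $H$ and from every member of $X$ to $u$;
\item the edge $uv$;
\item the edges of $H$, in their given order;
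\item one edge for each remaining pair of candidates.
\end{itemize}
Weights of size $O(h^2)$ can be assigned from the indices of the vertices and edges, within the stated time or space.

Candidate $v$ reaches everyone by large edges, and the heaviest edge entering $v$ is $uv$, so $v$ beats everyone. Each $x\in X$ beats $u$, since $xu$ is large and the heaviest edge leaving $u$ is $uv$. It also beats each vertex $z$ of $H$ outside $X$, since every edge leaving $z$ is lighter than every edge of the path $x,u,v,z$. This proves the first claim.

For the second, let $S$ be the minimum $x$--$y$ cut of the whole graph. The cut $\{x,u\}$ has no large edge, so neither does $S$. Thus $u\in S$ and $v\notin S$. Form $S'$ by adding $u$ to a minimum $y$--$x$ cut of $H$. Neither $\delta(S)$ nor $\delta(S')$ contains a large edge, and both contain $uv$. Measured in $H$, the edges of $H$ in $\delta(S)$ have capacity at least $\lambda_H(x,y)$, while those in $\delta(S')$ have the smaller capacity $\lambda_H(y,x)$. By~\eqref{eq:lex}, the heaviest edge on which the two cuts differ is an edge of $H$ in $\delta(S)$. Hence $\lambda(x,y)=c(\delta(S))>c(\delta(S'))\ge\lambda(y,x)$, and \cref{thm:cuts} gives $x\succ y$.
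\end{proof}

\subsection{Triangle detection}

\begin{theorem}
\label{thm:triangle}
Given a simple undirected graph $\Gamma$ with $r$ vertices, one can construct in time $O(r^2)$ a weighted majority graph with distinct weights on $5r+3$ candidates, and a candidate $x$, such that $x$ is second in the Schulze ranking if and only if $\Gamma$ has no triangle.
\end{theorem}

\begin{proof}
Number the vertices of $\Gamma$ from $1$ to $r$. Our sketch $H$ has a vertex $x$ and vertices $y_i,p_i,p'_i,s_i,t_i$ for $1\le i\le r$. It has the following \emph{heavy} edges, in any order:
\begin{itemize}
\item $y_ip_j$, $p_ip'_j$ and $p'_is_j$, for each ordered pair $(i,j)$ of adjacent vertices of $\Gamma$;
\item $xs_i$ and $t_ix$, for all $i$;
\item $y_js_i$ and $t_iy_j$, for all $i<j$.
\end{itemize}
Below these come the edges $e_i=s_it_i$ and $f_i=xy_i$, in the decreasing order $e_1,f_1,e_2,f_2,\dots,e_r,f_r$. A single heavy edge has more capacity than all of these together.

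Fix $j$, and let $D=\{e_1,\dots,e_{j-1}\}$. We first show that
\[
\lambda_H(x,y_j)=c(D\cup\{f_j\}).
\]
The complement of $\{y_j,t_1,\dots,t_{j-1}\}$ is an $x$--$y_j$ cut with exactly these edges. Conversely, an $x$--$y_j$ cut with no heavy edge has the edge $f_j$, and has each $e_i\in D$ because of the path $x,s_i,t_i,y_j$.

Suppose that $j$ lies in a triangle $j,k,\ell$ of $\Gamma$. The paths $y_j,s_i,t_i,x$ for $i<j$ and the path $y_j,p_k,p'_\ell,s_j,t_j,x$ show that a $y_j$--$x$ cut with no heavy edge has all the edges of $D\cup\{e_j\}$. Therefore
\[
\lambda_H(y_j,x)\ge c(D\cup\{e_j\})>\lambda_H(x,y_j).
\]

Suppose instead that $j$ lies in no triangle, and let $R$ be the set reachable from $y_j$ by heavy edges. No heavy edge leaves any $s_i$, so $R$ consists of $y_j$ and some of the vertices $p_i$, $p'_i$ and $s_i$. It does not contain $s_j$, because a path $y_j,p_k,p'_\ell,s_j$ would give a triangle. So $R$ is a $y_j$--$x$ cut, and $\delta(R)\subseteq D\cup\{e_{j+1},\dots,e_r\}$. Each of $e_{j+1},\dots,e_r$ is lighter than $f_j$, so $\lambda_H(y_j,x)<\lambda_H(x,y_j)$.

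Apply \cref{lem:promote} with $X=\{x,y_1,\dots,y_r\}$. In the resulting ranking, $y_j\succ x$ exactly when $j$ lies in a triangle. Candidate $x$ is second exactly when this holds for no $j$.
\end{proof}

Vassilevska Williams and Williams~\cite{VW} showed, by a combinatorial reduction, that triangle detection in time $O(r^{3-\varepsilon})$ for some $\varepsilon>0$ gives Boolean matrix multiplication in time $O(r^{3-\varepsilon'})$ for some $\varepsilon'>0$. By \cref{thm:triangle}, any algorithm for the runner-up with exponent below three is thus also a fast algorithm for Boolean matrix multiplication. Under the usual hypothesis that no combinatorial algorithm achieves this, the exponent three in \cref{cor:cubic} is optimal among combinatorial algorithms, even if only second place is wanted.

\subsection{Parallel computation}

Maximum flow with exponentially large capacities is $\mathsf{P}$-complete~\cite{GSS}. That result does not apply directly here, as our capacities are distinct powers of two and we learn only which of two opposite cuts is larger. We use the same source problem, the evaluation of a monotone circuit, which is $\mathsf{P}$-complete under logarithmic-space reductions~\cite{Gol}.

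\begin{theorem}
\label{thm:pcomplete}
Given a weighted majority graph with distinct weights and a candidate $x$, deciding whether $x$ is second in the Schulze ranking is $\mathsf{P}$-complete under logarithmic-space reductions.
\end{theorem}

\begin{proof}
The problem is in $\mathsf{P}$ by \cref{cor:cubic}. For hardness, take a circuit with gates $g_1,\dots,g_r$, each the AND or the OR of a set of earlier gates, and with output $g_r$. The constants true and false are the AND and the OR of the empty set. Our sketch $H$ has a vertex for each gate and four more vertices $x,y,s,t$. Its edges, from heaviest to lightest, are as follows:
\begin{itemize}
\item The \emph{heavy} edges, in any order. These are $xs$, $ys$, $tx$, $ty$, an edge to each OR gate from each of its inputs, and an edge from each AND gate to each of its inputs.
\item The edges $d_1,\dots,d_r$, in this order, where $d_i=sg_i$ if $g_i$ is an AND gate and $d_i=g_it$ if it is an OR gate.
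\item The edge $g_ry$, and finally the edge $yx$.
\end{itemize}

Call a set $Q$ of gates \emph{closed} if it contains every OR gate that has an input in $Q$, and every input of every AND gate in $Q$. The $x$--$y$ cuts with no heavy edge are exactly the sets $Q\cup\{x,s\}$ with $Q$ closed. Likewise, the $y$--$x$ cuts with no heavy edge are exactly the sets $Q\cup\{y,s\}$ with $Q$ closed. In both cases $d_i$ is an edge of the cut if and only if $g_i$ is an AND gate outside $Q$ or an OR gate inside $Q$.

The set $Q^*$ of gates that evaluate to true is closed. Let $Q$ be any other closed set, and let $g_i$ be the first gate on which $Q$ and $Q^*$ differ. If $g_i$ is an AND gate, it cannot be in $Q\setminus Q^*$: all its inputs would be in $Q$, hence in $Q^*$, making it true. If $g_i$ is an OR gate, it cannot be in $Q^*\setminus Q$: one of its inputs would be in $Q^*$, hence in $Q$, forcing it into $Q$. In either case $d_i$ is an edge of the cuts given by $Q$ and not of those given by $Q^*$, while all these cuts agree on $d_1,\dots,d_{i-1}$. By~\eqref{eq:lex}, the two minimum cuts are therefore $Q^*\cup\{x,s\}$ and $Q^*\cup\{y,s\}$.

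These two cuts agree on all the $d_i$. The first has the edge $g_ry$ exactly when the output is true, and does not have $yx$. The second has $yx$ and does not have $g_ry$. Thus $\lambda_H(x,y)>\lambda_H(y,x)$ if the output is true, and $\lambda_H(x,y)<\lambda_H(y,x)$ if it is false. After applying \cref{lem:promote} with $X=\{x,y\}$, candidate $x$ is second exactly when the output is true. The sketch can be written down in logarithmic space, and so can the final graph.
\end{proof}

Both barriers extend to the median. Add a candidate whose margins over all the others are distinct and exceed every existing margin. The new candidate is ranked first. The edges entering it are lighter than all the old edges, and the edges $xy$ and $yx$ are never forbidden when $x$ is compared with $y$, so no strongest path in a comparison of two old candidates passes through it. Each old candidate therefore moves down exactly one place. Repeating this fewer than $m$ times moves the runner-up to the middle.

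\section{Conclusions}

Schulze's tie-breaking rule is a comparison of lexicographic minimum cuts. Given a weighted majority graph with its edges strictly ordered, this lets us compute his complete ranking deterministically in time $O(m^{2+\omega/3}\log^4 m)$, or in time $O(m^3\log m)$ by an algorithm simple enough for practical use. Unlike the winner, the runner-up is $\mathsf{P}$-complete to recognize and at least as hard as triangle detection.

When fast matrix multiplication is allowed, our bounds do not match: triangles can be detected in time $O(m^\omega)$, while our exponent would be $8/3$ even if $\omega=2$. Can the ranking be computed in time close to $m^{(3+\omega)/2}$, the bound of Duan and Pettie~\cite{DP} for all-pairs maxmin-weight paths? We also do not know whether finding the runner-up is easier than finding the whole ranking, or whether the integer products in \cref{lem:batch} can be replaced by Boolean ones.

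\end{document}
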